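# A SHORT PROOF OF SUPPORT CONTAINMENT FOR CONDITIONAL GREEDY SCREENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional greedy screening builds a sparse logistic model by alternately refitting and adding the feature with the largest absolute gradient. Anonymous (2027) showed that, with high probability, this rule collects all $k$ features of the ridge-population support within $k+M_n$ steps, where $M_n$ counts the competing irrelevant features. We give a shorter, self-contained proof. It pairs a difference of gradients with the corresponding difference of minimizers, once in the sample and once in the population. This removes the need for covering nets, empirical sparse eigenvalues, Hessian inverses, and Schur complements. The full theorem follows with explicit constants and under a weaker margin condition.

## 1 INTRODUCTION

Screening reduces the number of features that an exact sparse solver must consider, and it is useful only if the relevant features survive. For a greedy rule, proving this requires control of scores that are recomputed from the same data after every selection.

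For a design $X\in\mathbb R^{n\times p}$ with rows $x_i^\top$, labels $y\in\{0,1\}^n$, and $\lambda>0$, the ridge-logistic objective is

$$f_n(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{(1-2y_i)x_i^\top\theta}\big)+\frac\lambda2\|\theta\|_2^2. \tag{1}$$

Theorem 2 of Anonymous (2027), which we call the source paper, bounds the time at which greedy selection on (1) first contains the population support. Its proof bounds two distances between coefficient vectors and converts them into score bounds through Hessian estimates. We show that neither distance needs an upper bound. The distance between the sample and population refits disappears on completing a square. The distance between a population refit and the target is a common factor in the two score bounds being compared.

### 1.1 Related work

**Conditional screening.** Fan et al. (2009) and Barut et al. (2016) use conditioning to find features that marginal screening misses. The theorem considered here belongs to the source paper, whose proof is the only earlier one we know. We keep its outline of concentration, separation, and counting. We also keep its use of bounded residuals at the deterministic population refits and its mean-value bound for irrelevant scores.

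**Greedy sparse optimization.** The rule is orthogonal matching pursuit for a convex loss. Pairing the gradient at a restricted minimizer with the displacement to a sparse target is a step in Shalev-Shwartz et al. (2010) and Zhang (2011, Lemma A.3). For noiseless linear measurements, Davenport & Wakin (2010) compare correct and incorrect correlations on the common scale of the unrecovered signal. Our population argument combines these two ideas.

**Convexity and concentration.** Our sample argument uses the scalar case of the co-coercivity inequality of Baillon & Haddad (1977). We control the norm of a sub-Gaussian vector by averaging over a Gaussian direction, as in Hsu et al. (2012). The scalar sub-Gaussian estimate is textbook material (Vershynin, 2018). Each of these facts is derived where it is used.

### 1.2 Contributions and scope

Our contribution is to assemble these familiar tools into a short proof of the screening theorem, including the uniform concentration lemma on which its statement depends. Appendix A contains the entire proof and assumes no result from the source paper. Appendix B gives two optional refinements and an example that settles the reading of one assumption.

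**Notation.** Let $[p]=\{1,\dots,p\}$. Subscripts select coordinates, and $X_j$ is the $j$th column of $X$. The sigmoid $\sigma(u)=(1+e^{-u})^{-1}$ is applied to vectors coordinate by coordinate. We use $\|W\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{W^2/s^2}\le2\}$. Empty maxima and suprema equal zero.

## 2 CONDITIONAL GREEDY SCREENING

### 2.1 Population target and assumptions

The observations are i.i.d. with the law of $(\tilde x,\tilde y)$. Put $f=\mathbb Ef_n$, let $\theta^\star$ minimize $f$, and let $S^\star$ be its support, of size $k\ge1$. Write $\theta^A$ and $\hat\theta^A$ for the minimizers of $f$ and $f_n$ among vectors supported on $A\subseteq[p]$. The population and sample scores of a feature $j\notin A$ are

$$G_j(A)=|\nabla_jf(\theta^A)|,\qquad \hat G_j(A)=|\nabla_jf_n(\hat\theta^A)|.$$

Starting from $A_0=\varnothing$, the rule sets $A_{t+1}=A_t\cup\{j_{t+1}\}$ for $0\le t<d_n$. Here $j_{t+1}$ is the smallest index maximizing $\hat G_j(A_t)$ over $j\notin A_t$. The assumptions are those of the source paper.

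**(D1) Signal size.** There are $c_\beta,B_\theta>0$ with $|\theta^\star_j|\ge c_\beta$ on $S^\star$ and $\|\theta^\star\|_2\le B_\theta$.

**(D2) Sparse directional regularity.** There are $K_x,C_\Sigma>0$ such that each unit vector $u$ with at most $d_n+k$ nonzero entries satisfies $\|u^\top\tilde x\|_{\psi_2}\le K_x$ and $\mathbb E(u^\top\tilde x)^2\le C_\Sigma$.

**(D3) A common competition set.** Given a deterministic $\mu_n\ge0$, put $\mathcal N_n=\{j\notin S^\star:\Delta_j^{(n)}>\mu_n\}$ and $M_n=|\mathcal N_n|$, where

$$\Delta_j^{(n)}=\sup_{\substack{|A|\le d_n,\ j\notin A\\ S^\star\setminus A\ne\varnothing}}\ \sup_{t\in[0,1]}\big\|\nabla^2_{j,A\cup S^\star}f\big(\theta^A+t(\theta^\star-\theta^A)\big)\big\|_2. \tag{2}$$

**(D4) Budget and sample size.** We have $k+M_n\le d_n\le p$ and, for a given $\delta\in(0,1/2)$,

$$n\ge C_0H_n,\qquad H_n=(d_n+k)\log(ep)+\log(8/\delta). \tag{3}$$

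The source paper takes $C_0$ sufficiently large in terms of $K_x$ and $C_\Sigma$. Our proof allows any $C_0>0$.

The supremum in (2) runs over sets that miss a signal, which are the sets to which the source paper applies it in its Lemma 7. In our copy, its defining display reads $A\supseteq S^\star$. We treat this as a dropped negation, since the theorem is false under that reading (Appendix B.3).

By (D2), the covariates have finite second moments, so $f$ can be differentiated twice under the expectation. Both objectives are $\lambda$-strongly convex. The minimizers above therefore exist, are unique, and satisfy

$$\nabla f(\theta^\star)=0,\qquad \nabla_Af(\theta^A)=0,\qquad \nabla_Af_n(\hat\theta^A)=0. \tag{4}$$

### 2.2 A support hitting-time guarantee

**Lemma 1 (Uniform score concentration).** *Assume (D2) and (3), and put $r_n=C_1\sqrt{H_n/n}$. The event*

$$\mathcal E=\Big\{\max_{|A|\le d_n}\ \max_{j\notin A}|\hat G_j(A)-G_j(A)|\le r_n\Big\}$$

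*has probability at least $1-\delta$ for the choice*

$$C_1=4K_x\sqrt{1+\frac{(1+C_0^{-1})K_x^2}{16\lambda}}. \tag{5}$$

Refitting affects an unselected score only through the fitted probabilities. Appendix A.1 bounds the change in those probabilities directly, so a single column norm suffices to pass to the score.

**Lemma 2 (Population score gap).** *Assume (D1)–(D3) and $\sqrt k\,\mu_n\le\lambda$. If $|A|\le d_n$ and $U=S^\star\setminus A$ is nonempty, then every $j\notin S^\star\cup\mathcal N_n\cup A$ satisfies*

$$\max_{i\in U}G_i(A)-G_j(A)\ge c_\beta\big(\lambda-\sqrt k\,\mu_n\big).$$

**Theorem 3 (Support containment).** *Assume (D1)–(D4). Let $C_1$ be given by (5), or be any other constant for which $\mathbb P(\mathcal E)\ge1-\delta$. Suppose that*

$$c_\beta\sqrt k\,\mu_n+2r_n<\lambda c_\beta. \tag{6}$$

*Then, on $\mathcal E$, all irrelevant features chosen before $S^\star$ is contained lie in $\mathcal N_n$, and $S^\star\subseteq A_{k+M_n}$. In particular, $\mathbb P\{S^\star\subseteq A_{k+M_n}\}\ge1-\delta$.*

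The source theorem draws the same conclusions from the margin

$$C_\theta B_\theta\mu_n+2r_n<\lambda c_\beta,\qquad C_\theta=1+C_\Sigma/(4\lambda). \tag{7}$$

Since $c_\beta\sqrt k\le\|\theta^\star\|_2\le B_\theta\le C_\theta B_\theta$, condition (7) implies (6). Theorem 3 thus contains the source theorem for every admissible choice of its unspecified constants.

### 2.3 Comparison with the original proof

Table 1 lists the steps that change. The final counting argument is the same.

Table 1: Ingredients of the two proofs. Lemma numbers refer to the source paper.

| Task | Original proof | Present proof |
|---|---|---|
| Control the design | Nets and Bernstein's inequality for all sparse Gram matrices (Lemma 4) | Markov's inequality for $p$ column norms |
| Control gradient noise | A second net argument and a separate scalar bound (Lemma 1) | One exponential moment |
| Account for refitting | Inverse integrated Hessian and cross-Hessian bound (Lemma 1) | One inner product |
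| Detect a missing signal | Schur complement (Lemma 5) | One inner product |
| Bound the omitted-variable error | Block Hessian estimates (Lemma 6) | Not needed |

The shorter route also gives better bounds. Ignoring sampling error, (6) allows $\mu_n<\lambda/\sqrt k$. With the other constants fixed, (7) allows only $\mu_n=O(\lambda^2)$ as $\lambda\downarrow0$. In the same limit, (5) grows like $\lambda^{-1/2}$, whereas the constant in the original proof grows like $\lambda^{-1}$.

## 3 CONCLUSION

The screening guarantee follows from two uses of the first-order conditions and an exponential-moment bound. The argument needs no concentration of random matrices. Second derivatives enter only through the mean value theorem, to apply the definition of the competition set.

## A DETAILED SCREENING PROOFS

### A.1 Uniform score concentration

*Proof of Lemma 1.* Fix $A$ with $|A|\le d_n$ and $j\notin A$. Put $B=A\cup\{j\}$ and $z=\nabla f_n(\theta^A)-\nabla f(\theta^A)$.

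**Step 1: the effect of refitting.** Let $b=\hat\theta^A-\theta^A$ and $v=\sigma(X\hat\theta^A)-\sigma(X\theta^A)$. Since $\nabla f_n(\theta)=n^{-1}X^\top\{\sigma(X\theta)-y\}+\lambda\theta$,

$$\nabla f_n(\hat\theta^A)-\nabla f(\theta^A)=z+\tfrac1nX^\top v+\lambda b. \tag{8}$$

By (4), the left side vanishes on $A$, so it is orthogonal to $b$. Also, $\sigma$ is increasing and $\frac14$-Lipschitz, so $v_i\,x_i^\top b\ge4v_i^2$. Taking the inner product of (8) with $b$ gives

$$\frac4n\|v\|_2^2\le\frac1nv^\top Xb=-z_A^\top b_A-\lambda\|b_A\|_2^2\le\frac{\|z_A\|_2^2}{4\lambda}.$$

Now take coordinate $j$ of (8), where $b_j=0$. Two applications of Cauchy–Schwarz yield

$$|\hat G_j(A)-G_j(A)|\le|z_j|+\frac{\|X_j\|_2\,\|z_A\|_2}{4\sqrt{\lambda n}}\le\sqrt{1+\frac{\|X_j\|_2^2}{16\lambda n}}\ \|z_B\|_2. \tag{9}$$

**Step 2: an exponential moment.** If a scalar $W$ has $\|W\|_{\psi_2}\le s$, expanding $\mathbb Ee^{W^2/s^2}\le2$ shows that $\mathbb EW^{2m}\le m!\,s^{2m}$. Let $W'$ be an independent copy. By Jensen's inequality and symmetry, then convexity of $\cosh$, and finally $\binom{2m}{m}\ge2^m$,

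$$\mathbb Ee^{W-\mathbb EW}\le\mathbb E\cosh(W-W')\le\mathbb E\cosh(2W)\le\sum_{m\ge0}\frac{(4s^2)^m\,m!}{(2m)!}\le e^{2s^2}.$$

For fixed $u\in\mathbb R^{|B|}$, we have $u^\top z_B=\sum_i(W_i-\mathbb EW_i)$, where

$$W_i=n^{-1}\{\sigma(x_i^\top\theta^A)-y_i\}\,u^\top x_{i,B}.$$

These variables are independent because $\theta^A$ is deterministic. The factor in braces lies in $[-1,1]$ and $|B|\le d_n+k$, so (D2) gives $\|W_i\|_{\psi_2}\le K_x\|u\|_2/n$. Hence $\mathbb Ee^{u^\top z_B}\le e^{2K_x^2\|u\|_2^2/n}$.

Substitute $u=\sqrt{n/(8K_x^2)}\,\xi$, with $\xi\sim N(0,I_{|B|})$ independent of the data. Averaging over $\xi$ gives

$$\mathbb E\exp\Big(\frac{n\|z_B\|_2^2}{16K_x^2}\Big)\le\mathbb Ee^{\|\xi\|_2^2/4}=2^{|B|/2}. \tag{10}$$

**Step 3: the union bound.** There are at most $p^{d_n+1}$ pairs $(A,j)$, since each is determined by listing $A$ and then repeating $j$ until the list has length $d_n+1$. Moreover, (D2) and independence give $\mathbb Ee^{\|X_j\|_2^2/K_x^2}\le2^n$. Markov's inequality, applied to (10) and to this bound, yields

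$$\begin{aligned}
\mathbb P\big\{\exists(A,j):\ \|z_B\|_2^2>16K_x^2H_n/n\big\}&\le(\sqrt2\,p)^{d_n+1}e^{-H_n}\le\delta/8,\\
\mathbb P\big\{\exists j:\ \|X_j\|_2^2>K_x^2(n+H_n)\big\}&\le p\,e^{-H_n}\le\delta/8.
\end{aligned} \tag{11}$$

Outside these two events, $H_n/n\le C_0^{-1}$ shows that the right side of (9) is at most $r_n$ for every pair. ∎

### A.2 The population score gap

*Proof of Lemma 2.* Put $h=\theta^\star-\theta^A$ and $g=\nabla f(\theta^A)$. The vector $h$ is supported on $A\cup U=A\cup S^\star$. Strong convexity and (4) give

$$\lambda\|h\|_2^2\le\{\nabla f(\theta^\star)-g\}^\top h=-g_U^\top h_U\le\sqrt{|U|}\,\|h\|_2\max_{i\in U}G_i(A).$$

The function $t\mapsto\nabla_jf(\theta^A+th)$ vanishes at $t=1$. By (2), its derivative on $[0,1]$ is at most $\mu_n\|h\|_2$ in absolute value, so $G_j(A)\le\mu_n\|h\|_2$. Finally, $h_U=\theta^\star_U$, so $\|h\|_2\ge c_\beta\sqrt{|U|}>0$. Since $\mu_n\sqrt{|U|}\le\mu_n\sqrt k\le\lambda$,

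$$\max_{i\in U}G_i(A)-G_j(A)\ge\frac{\|h\|_2}{\sqrt{|U|}}\big(\lambda-\mu_n\sqrt{|U|}\big)\ge c_\beta\big(\lambda-\sqrt k\,\mu_n\big).\qquad∎$$

### A.3 Support containment

*Proof of Theorem 3.* Condition (6) implies $\sqrt k\,\mu_n<\lambda$, so Lemma 2 applies. Work on $\mathcal E$, and take $t<d_n$ with $S^\star\not\subseteq A_t$. Every $j\notin S^\star\cup\mathcal N_n\cup A_t$ satisfies

$$\max_{i\in S^\star\setminus A_t}\hat G_i(A_t)-\hat G_j(A_t)\ge c_\beta\big(\lambda-\sqrt k\,\mu_n\big)-2r_n>0.$$

Thus $j_{t+1}\in S^\star\cup\mathcal N_n$, which is the first assertion.

If $S^\star\not\subseteq A_{k+M_n}$, this applies at every $t<k+M_n$. Then $A_{k+M_n}$ is a subset of $S^\star\cup\mathcal N_n$ with the same cardinality. The two sets are equal, contradicting $S^\star\not\subseteq A_{k+M_n}$. Containment therefore holds on $\mathcal E$, which has probability at least $1-\delta$. ∎

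## B REFINEMENTS AND A DESIGN EXAMPLE

The proof of Theorem 3 does not use this appendix.

### B.1 A smaller sample-size requirement

**Corollary 4.** *With $C_1$ given by (5), the bound $\mathbb P\{S^\star\subseteq A_{k+M_n}\}\ge1-\delta$ in Theorem 3 remains valid when $H_n$ is replaced, both in (3) and in $r_n$, by*

$$H_n'=(k+M_n)\log3+\log(2p/\delta).$$

*Proof.* Put $m=k+M_n$ and restrict Step 3 of Appendix A.1 to proper subsets $A$ of $S^\star\cup\mathcal N_n$. There are at most $2^mp$ pairs $(A,j)$, each with $|B|\le m$. The bounds in (11) become $2^{3m/2}pe^{-H_n'}$ and $pe^{-H_n'}$, each at most $\delta/2$. Outside these events, the comparison in Appendix A.3 shows by induction from $A_0=\varnothing$ that the path stays in $S^\star\cup\mathcal N_n$ until containment. The same count finishes the proof. ∎

The sample size therefore needs to scale only with $k+M_n+\log p$, in place of $(d_n+k)\log(ep)$.

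### B.2 A constant in terms of second moments

For large $C_0$, the original proof gives $C_1$ of order $K_x(1+C_\Sigma/\lambda)$. This can be smaller than (5) when $C_\Sigma$ is much smaller than $K_x^2$. A sharper column bound covers that case too.

Let $t=\min\{1,C_\Sigma/(2K_x^2)\}$, take $C_0\ge t^{-2}$, and put $V=\tilde x_j^2/K_x^2$. Comparing power series gives $e^{tV}\le1+tV+t^2(e^V-1)$. By (D2), $\mathbb Ee^{tV}\le\exp(tC_\Sigma/K_x^2+t^2)$, and Markov's inequality gives

$$\mathbb P\{\|X_j\|_2^2>2nC_\Sigma\}\le\exp\{n(t^2-tC_\Sigma/K_x^2)\}\le e^{-nt^2}\le e^{-H_n}.$$

Using this in the second line of (11) proves Lemma 1 with $C_1=4K_x\sqrt{1+C_\Sigma/(8\lambda)}$. Up to an absolute factor, this never exceeds the original constant.

### B.3 The index set in the competition condition

We show that the source theorem fails if the supremum in (2) is instead taken over $A\supseteq S^\star$. Let $p=2$, $\tilde y=1$, and $\lambda=11/(45\log2)$. Let $\tilde x$ be uniform on the points $(0,-28)$, $(1,72)$, and $(2,-50)$.

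At $\theta=(\log2,0)$, the three values of $1-\sigma(\tilde x^\top\theta)$ are $\frac12,\frac13,\frac15$. Therefore

$$\nabla_1f=\tfrac{11}{45}-\tfrac13\big(\tfrac13+\tfrac25\big)=0,\qquad \nabla_2f=-\tfrac13(-14+24-10)=0,$$

$$\nabla^2_{2,1}f=\tfrac13\big(\tfrac29\cdot72-\tfrac4{25}\cdot100\big)=0.$$

Thus $\theta^\star=(\log2,0)$ and $S^\star=\{1\}$. Take $d_n=1$ and $\mu_n=0$. The altered supremum involves only $A=\{1\}$, so it gives $\Delta_2^{(n)}=0$ and $M_n=0$. For fixed $\delta$, the remaining assumptions and (7) hold for all large $n$. However, $\nabla f(0)=(-\frac12,1)$, so the law of large numbers gives $\mathbb P\{A_1=\{2\}\}\to1$. Containment at step $k+M_n=1$ thus fails with probability tending to one.
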